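# A necessary and sufficient condition for compressibility

Claude

*Autonomous unpublished manuscript*

**Abstract.** The excess risk of an ensemble of empirical risk minimisers trained on random projections is controlled by the compressibility function of Reeve and Kabán. This function is known to be small under a margin condition in classification, and under spectral decay in regression. We ask what else can make it small, and show that there is a single mechanism. Up to logarithms of the target risk, a problem can be solved by a linear predictor on a $k$-dimensional Gaussian projection if and only if some linear predictor on the original space stays accurate when each point is moved adversarially by $1/\sqrt k$ times its distance from a fixed $k$-dimensional subspace. This holds for every distribution on a separable Hilbert space, for the zero-one loss and for bounded convex losses. It follows that whatever a Gaussian projection can compress, every linear Johnson–Lindenstrauss map can compress. We also determine, up to logarithms, all distributions on which a compressive classifier attains a given rate, and we show that spectral decay is necessary for compressive regression with the squared loss.

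## 1 Introduction

In compressive learning, high-dimensional features are replaced by a random low-dimensional sketch before any predictor is fitted. The sketch is drawn without looking at the data, so it can only succeed when the distribution has some favourable structure.

Reeve and Kabán (2021), henceforth [RK], measure this structure by the *compressibility function* $\psi(k)$, the expected excess risk of the best predictor on a $k$-dimensional sketch. They bound the risk of compressive ensembles in terms of $\psi$. They then obtain nearly minimax rates by bounding $\psi$ under two different hypotheses: margin and moment conditions for classification, and spectral decay for regression. We ask the inverse question. *If all we know is that $\psi(k)$ is small, what must the distribution look like?*

Previous work on classification mostly gives sufficient conditions. These involve margins (Arriaga and Vempala, 2006; Balcan et al., 2006), normalised margins (Shi et al., 2012), flipping probabilities and Gaussian widths (Kabán and Durrant, 2020), or compressive distortion (Kabán and Reeve, 2024). Minimax lower bounds do not supply a converse, since they concern only the worst member of a prescribed class.

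Two-sided results are available when the problem is convex. Exact separability after projection is governed by the statistical dimension of a convex cone (Gordon, 1988; Amelunxen et al., 2014; Bandeira et al., 2017), and this threshold is universal for a wide class of matrices with independent entries (Oymak and Tropp, 2018). For unclipped least squares there are spectral descriptions (Thanei et al., 2017; Dereziński et al., 2020). Once a fraction of classification errors is allowed, however, the good predictors no longer form a convex set. Moreover, the predictor is chosen after the sketch is drawn, and under a discontinuous loss it might exploit accidents of that sketch at arbitrarily fine scales.

Our answer combines a margin with a subspace. Its closest relative is the margin-adapted dimension of Sabato et al. (2013), the least $k$ for which the mean squared distance of the data from some $k$-dimensional subspace is at most $k$ times the squared margin. They showed that this characterises the sample complexity of large-margin learning for sub-Gaussian product distributions. We find that a pointwise version of the same balance characterises compressibility, without distributional assumptions.

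### 1.1 Overview of contributions

- We introduce the *relative margin profile* $\chi$, and prove that a small Gaussian compressibility function forces a small profile (Theorem 1). To our knowledge, this is the first converse of this kind for arbitrary distributions.
- We show that a small profile suffices for every linear Johnson–Lindenstrauss map (Theorem 2). This contains both compressibility bounds of [RK], and yields a universality principle (Corollary 3).
- For classification, we extend the rates of [RK] to a larger class of distributions. Up to logarithms, this class is the largest possible for a single Gaussian projection (Theorem 5).
- For regression, we show that the spectral decay condition of [RK] is necessary for exponential compressibility (Corollary 6).

## 2 Problem setting

Let $\mathcal X$ be a separable Hilbert space, of finite or infinite dimension, with orthonormal basis $(e_j)$. Let $(X,Y)\sim P$ take values in $\mathcal X\times\mathcal Y$. Fix a loss $\mathcal L:\mathcal V\times\mathcal Y\to[0,1]$ with Bayes predictor $\phi^*$, and a link $\pi:\mathbb R\to\mathcal V$ that turns scores into predictions. A score function $F:\mathcal X\to\mathbb R$ has excess risk
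$$\mathcal E(F):=\mathbb E\,\ell_X(F(X)),\qquad \ell_x(v):=\mathbb E\big[\mathcal L(\pi(v),Y)-\mathcal L(\phi^*(x),Y)\mid X=x\big]\in[0,1].$$
For a finite-dimensional subspace $V$, let $\Pi_V$ be the orthogonal projection onto $V$ and put $d_V(x):=\|x-\Pi_Vx\|$. We write $\log_+(z):=\max\{\log z,1\}$ and $[N]:=\{1,\dots,N\}$. The standard normal distribution function is $\Phi$. Measurability conventions are given in Appendix A.

### 2.1 Learning from sketches

Let $\nu=(\nu_k)_{k\in\mathbb N}$, where $\nu_k$ is the law of a random map $A:\mathcal X\to\mathbb R^k$. The compressibility function of [RK] is
$$\psi^\nu(k):=\mathbb E_{A\sim\nu_k}\inf_{u\in\mathbb R^k,\,t\in\mathbb R}\mathcal E\big(\langle u,A(\cdot)\rangle-t\big).$$
Their ensemble $\hat\phi_{n,k,m}$ minimises the empirical risk over $(u,t)$ on each of $m$ independent sketches of a sample of size $n$. In classification it then takes a majority vote. Ties are broken by a fixed rule.

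The *Gaussian projection* is $G(x):=\sum_j\langle x,e_j\rangle G_j$, where the $G_j$ are independent $N(0,I_k)$ vectors. The series converges almost surely for each $x$, and the restrictions of $G$ to orthogonal subspaces are independent. Its compressibility function $\psi^G$ is non-increasing.

## 3 General framework and main results

### 3.1 Assumptions

**Assumption 1 (Unimodal loss).** For all $x\in\mathcal X$ and $z\in[0,1]$, the set $I(x,z):=\{v\in\mathbb R:\ell_x(v)\le z\}$ is an interval, possibly empty or unbounded.

**Example 1 (Classification).** Take labels $\pm1$, the zero-one loss and $\pi=\operatorname{sgn}$. We write $\eta(x):=\mathbb P(Y=1\mid X=x)$ and $dQ:=|2\eta-1|\,dP_X$.

**Example 2 (Convex losses).** Let $\mathcal V$ be a compact interval, let $\pi$ clip to $\mathcal V$, and let $\mathcal L$ be convex and continuous in its first argument.

Both examples satisfy Assumption 1 for every $P$ (Appendix A). After rescaling, they include all three examples of [RK]. Assumption 1 is in force throughout.

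**Assumption 2 (Linear Johnson–Lindenstrauss maps).** For $A\sim\nu_k$ and all fixed $x,x',b$, we have $A(bx+x')=bA(x)+A(x')$ almost surely. Moreover, there is $c_0\in(0,1]$ such that for all $k$ and all unit vectors $x$,
$$\mathbb P\big(\,|\,\|A(x)\|-1|>1/3\big)\le2e^{-c_0k}.$$

For linear maps this follows from [RK, Assumption 6], with $c_0=1/(4C_{\rm JL})$. In particular it holds for $G/\sqrt k$.

### 3.2 The relative margin profile

**Definition.** For an affine function $F=\langle w,\cdot\rangle-t$, a subspace $V$ and a real number $r\ge1$, let
$$\mathcal E_{V,r}(F):=\mathbb E\sup\Big\{\ell_X(F(x')):\ \|x'-X\|\le \frac{d_V(X)}{\sqrt r}\Big\}.$$
The *relative margin profile* of $P$ is the non-increasing function
$$\chi(r):=\inf\{\mathcal E_{V,r}(F):\ F\text{ affine},\ \dim V\le r\}.$$

In classification with $\|w\|=1$, and up to the convention for ties,
$$\mathcal E_{V,r}(F)=Q\big\{x:\ \phi^*(x)(\langle w,x\rangle-t)\le d_V(x)/\sqrt r\big\}.$$
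Thus points of $V$ need no margin, and other points need a margin proportional to their distance from $V$.

The following representation lets us treat all losses at once. Let $I:=I(X,U)$, where $U$ is uniform on $[0,1]$ and independent of $X$. Then
$$\mathcal E(F)=\mathbb P(F(X)\notin I),\qquad \mathcal E_{V,r}(F)=\mathbb P\Big(\Big[F(X)\pm\frac{\|w\|d_V(X)}{\sqrt r}\Big]\not\subseteq I\Big),\tag{1}$$
where $[v\pm\Delta]:=[v-\Delta,v+\Delta]$.

### 3.3 Main results

**Theorem 1 (Inverse theorem).** There is a universal constant $C\in\mathbb N$ such that, for every $P$ and $k$, if $\psi^G(k)<\epsilon\le1$ then

(a) $\chi(Ck)\le40\,\epsilon\log_+(1/\epsilon)$;

(b) $\chi\big(Ck\log_+(1/\epsilon)\big)\le24\,\epsilon$.

Only one logarithm is lost, and it may be placed on either the risk or the dimension. The two parts have independent proofs, given in Section 5.

**Theorem 2 (Direct theorem).** Let $\nu$ satisfy Assumption 2 and put $c:=c_0/1000$. For all $k,r\in\mathbb N$, all affine $F$ and all $V$ with $\dim V\le ck$,
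$$\psi^\nu(k)\le\mathcal E_{V,r}(F)+\frac6{c_0}e^{-ck/r}.$$
Consequently, $\psi^\nu(k)\le\chi(r)+(6/c_0)e^{-ck/r}$ for all $k,r\in\mathbb N$.

Combining Theorem 1(b) with Theorem 2 gives a comparison between sketches.

**Corollary 3 (Universality).** Suppose $\psi^G(k)<\epsilon\le1$ and $\nu$ satisfies Assumption 2. Then $\psi^\nu(k')\le25\epsilon$ for all $k'\ge C'k\log_+^2(1/\epsilon)$, where $C'$ depends only on $c_0$.

Up to logarithms, three properties are therefore equivalent: a small profile, compressibility by the Gaussian projection, and compressibility by all linear Johnson–Lindenstrauss maps.

Our next result shows that the dimension in Theorem 1(a) and the exponent in Theorem 2 have the right order.

**Proposition 4 (Sharpness).** Consider the zero-one loss.

(i) For each $k\ge8$ there is a distribution with $\psi^G(k)=0$ and $\chi(k/8)\ge1/4$.

(ii) For all $k,r\in\mathbb N$ there is a distribution with $\chi(r)=0$ and $\psi^G(k)\ge\frac13\Phi(-2\sqrt{k/r})$.

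Theorem 2 and Proposition 4 are proved in Section 6.

## 4 Consequences for compressive classification and regression

### 4.1 The distributions on which compressive classification attains a given rate

Consider Example 1. Let $\mathcal M(a,\beta,K,\theta)$, for $a>0$, $\beta\ge0$, $K\ge1$ and $\theta\in[0,1]$, be the set of distributions satisfying
$$\chi(r)\le K\{r^{-a}\log_+^\beta(r)+\theta\}\qquad\text{for all }r\in\mathbb N.$$
The Tsybakov condition with exponent $\alpha\in[0,1)$ requires $P_X(|2\eta-1|\le z)\le C_Tz^{\alpha/(1-\alpha)}$ for $z\in(0,1)$. Put
$$\kappa:=\frac1{1+a(2-\alpha)},\qquad k_n:=\lceil n^\kappa\rceil.$$

**Theorem 5.** There is a constant $K'$, depending only on $a,\alpha,\beta,K,C_T,c_0$, with the following properties.

(i) Suppose $P\in\mathcal M(a,\beta,K,\theta)$ satisfies the Tsybakov condition and $\nu$ satisfies Assumption 2. Then for all $n,m$,
$$\mathbb E\,\mathcal E(\hat\phi_{n,k_n,m})\le K'\{n^{-a\kappa}\log_+^{\beta+a+1}(n)+\theta\}.$$

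(ii) Conversely, suppose that with the Gaussian projection
$$\mathbb E\,\mathcal E(\hat\phi_{n,k_n,1})\le K\{n^{-a\kappa}\log_+^{\beta}(n)+\theta\}\qquad\text{for all }n.$$
Then $P\in\mathcal M(a,\beta+a,K',\theta)$.

*Proof.* The constants $K_i$ below depend only on the listed parameters.

(i) Under the Tsybakov condition, [RK, Theorem 2] states that for any law of feature maps, with probability at least $1-\delta$,
$$\mathcal E(\hat\phi_{n,k,m})\le K_1\Big\{\psi^\nu(k)+\Big(\frac{k\log_+n+\log_+(1/\delta)}n\Big)^{\frac1{2-\alpha}}+\frac{\log_+(1/\delta)}m\Big\}.$$
Apply this to the point mass at a fixed map $A$. All members of the ensemble then coincide, so we may let $m\to\infty$. Integrating the tail and averaging over $A$ gives
$$\mathbb E\,\mathcal E(\hat\phi_{n,k,1})\le K_2\big\{\psi^\nu(k)+(k\log_+(n)/n)^{1/(2-\alpha)}\big\}.$$
Voting at most doubles this expectation, since the vote disagrees with $\phi^*$ only where at least half of its members do.

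Theorem 2 with $r=\lfloor ck/(a\log_+k)\rfloor$ gives $\psi^\nu(k)\le K_3\{k^{-a}\log_+^{\beta+a}(k)+\theta\}$. If $r=0$ then $k$ is bounded and this inequality is trivial. Now substitute $k=k_n$.

(ii) Given $k$, take $n=\lfloor k^{1/\kappa}\rfloor$, so that $k_n\le k$. For a suitable $K_4\ge1$,
$$\psi^G(k)\le\psi^G(k_n)\le\mathbb E\,\mathcal E(\hat\phi_{n,k_n,1})<\epsilon_k:=K_4\{k^{-a}\log_+^\beta(k)+\theta\}.$$
Since $\log_+(1/\epsilon_k)\le(1+a)\log_+k$, Theorem 1(b) gives $\chi(C(1+a)k\log_+k)\le24\epsilon_k$. Take $k=\lfloor r/(C(1+a)\log_+r)\rfloor$. The cases $k=0$ and $\epsilon_k>1$ are trivial because $\chi\le1$. ∎

To compare with [RK], assume their geometric margin condition: some $F=\langle w,\cdot\rangle-t$ with $\|w\|=1$ has $\mathcal E(F)\le\theta$ and $Q(|F|\le z)\le C_Gz^\gamma$ for all $z>0$. Suppose also that for each $r$ there is a subspace $V_r$ of dimension at most $r$ with
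$$Q(d_{V_r}>zr^{-\tau})\le C_Mz^{-\rho}\qquad\text{for all }z>0.$$
Then $\chi(r)\le\theta+C_G(zr^{-\tau-1/2})^\gamma+C_Mz^{-\rho}$. Balancing the last two terms gives
$$\chi(r)\le\theta+(C_G+C_M)r^{-a},\qquad a=\Big(\frac12+\tau\Big)\frac{\gamma\rho}{\gamma+\rho}.$$

The moment condition of [RK] is the case $V_r=\{0\}$, $\tau=0$, and here Theorem 2 recovers their Proposition 1. On this subclass, [RK, Theorem 5] gives a minimax lower bound of order $n^{-a\kappa}+\theta$ when $\dim\mathcal X\ge n$ and $C_G\ge2^{\gamma/2}$. Taking $\gamma=\rho=4a$ shows that, in such spaces, Theorem 5(i) is minimax optimal up to logarithms whenever $K\ge4^a+1$.

The subspace can improve the exponent by any amount. Let $X$ be centred Gaussian with independent coordinates of variances $j^{-1-2\tau}$, where $\tau>0$, and let $Y=\operatorname{sgn}\langle X,e_1\rangle$. With $w=e_1$ and $V=\operatorname{span}(e_1,\dots,e_r)$, independence gives
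$$\chi(r)\le\mathbb E\,d_V(X)/\sqrt r=O(r^{-1/2-\tau}).$$
In contrast, the conditions of [RK] with $\theta=0$ force $\gamma\le1$, and hence $a<1/2$.

### 4.2 Spectral decay is necessary for compressive regression

Suppose the loss in Example 2 is $\Lambda$-Lipschitz, and $X$ has covariance eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Then $\mathcal E_{V,1}(F)\le\mathcal E(F)+\Lambda\|w\|\,\mathbb E\,d_V(X)$. Let $V$ be spanned by the mean and the leading $\lfloor ck\rfloor-1$ eigenvectors. When the $\lambda_j$ decay exponentially, Theorem 2 with $r=1$ recovers the exponential bound of [RK, Proposition 2]. We now give a converse.

**Corollary 6.** Take the squared loss with $\mathcal V=\mathcal Y=[-\frac12,\frac12]$. Suppose $\|X\|\le1$, $|\phi^*|\le\frac14$ and $\sigma^2:=\operatorname{Var}\phi^*(X)>0$. If $\psi^G(k)<\epsilon\le1$ then
$$\sum_{j>Ck}\lambda_j\le\frac{160\,Ck}{\sigma^2}\,\epsilon\log_+(1/\epsilon).$$
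In particular, if $\psi^G$ decays exponentially then so does the spectrum.

*Proof.* By Theorem 1(a), it suffices to show that $\mathcal E_{V,r}(F)\ge\frac{\sigma^2}{4r}\sum_{j>r}\lambda_j$ whenever $\dim V\le r$.

If $\|w\|\le\sigma/2$, then $\pi(F(X))$ is within $\sigma/2$ of a constant. Hence $\mathcal E(F)\ge\sigma^2/4$, which suffices because $\sum_j\lambda_j\le1$.

Suppose instead that $\|w\|>\sigma/2$. Every interval $[v\pm\Delta]$ has an endpoint whose clipped value is at distance at least $\min\{\Delta,1/4\}$ from $\phi^*(x)$. Therefore $\mathcal E_{V,r}(F)\ge\sigma^2\,\mathbb E\,d_V(X)^2/(4r)$. Finally, $\mathbb E\,d_V(X)^2\ge\sum_{j>r}\lambda_j$ by the variational characterisation of eigenvalues. ∎

## 5 Proof of the inverse theorem

Suppose $\psi^G(k)<\epsilon\le1$. Choose measurable $u=u(G)$ and $t=t(G)$ such that the random score $F:=\langle u,G(\cdot)\rangle-t$ satisfies
$$\mathbb P(F(X)\notin I)<\epsilon,\tag{2}$$
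where $(X,I)$ is independent of $G$. Write $u=s\hat u$ with $s\ge0$ and $\|\hat u\|=1$, and put $W_j:=\langle\hat u,G_j\rangle$. For each $x$, almost surely,
$$F(x)=s\sum_jW_j\langle x,e_j\rangle-t.$$
Thus any copy of the triple $(W,s,t)$ defines a copy of $F$.

For part (a) we average copies of $F$. The sequence $W$ need not be square summable, but we shall pair the copies so that their slopes nearly cancel. Their margins, on the other hand, will add up.

### 5.1 Two properties of adaptively chosen Gaussian functionals

The increment estimate in the first lemma is due to Schechtman (1989). Montanari and Zhou (2022) give related Wasserstein bounds for empirical distributions of projected Gaussian data.

**Lemma 7 (Cancelling pairs).** There are a universal constant $C_1$ and a coupling of two copies $(W,s,t)$ and $(W',s',t')$ such that $\mathbb E\|W+W'\|_{\ell_2}\le C_1\sqrt k$.

*Proof.* Fix a finite $d\le\dim\mathcal X$ and a $1$-Lipschitz function $f:\mathbb R^d\to\mathbb R$. Let $B$ be the matrix with columns $G_1,\dots,G_d$, and put $Z_v:=f(B^\top v)$ for unit vectors $v\in\mathbb R^k$.

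Since $v+v'\perp v-v'$, the vectors $B^\top(v+v')/2$ and $B^\top(v-v')/2$ are independent. Given the first, $Z_v-Z_{v'}$ is an odd, $2$-Lipschitz function of the second. Gaussian concentration therefore gives
$$\mathbb E\,e^{\lambda(Z_v-Z_{v'})}\le e^{\lambda^2\|v-v'\|^2/2}\qquad(\lambda\in\mathbb R).$$
By Dudley's inequality (B1),
$$\mathbb E\big[f(W_{1:d})-f(-W_{1:d})\big]=\mathbb E\,[Z_{\hat u}-Z_{-\hat u}]\le C_1\sqrt k.$$
Kantorovich duality (B2) now gives a coupling with $\mathbb E\|W_{1:d}+W'_{1:d}\|\le C_1\sqrt k$. Extend it to the full triples using conditional distributions. This finishes the proof in finite dimension.

In infinite dimension these couplings, indexed by $d$, have fixed marginals on the Polish space $\mathbb R^{\mathbb N}\times\mathbb R^2$. A subsequence therefore converges weakly to a coupling. For each fixed number of coordinates the bound passes to the limit, since the integrand is continuous and non-negative. Monotone convergence completes the proof. ∎

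**Lemma 8 (Anti-concentration away from a subspace).** There are a universal constant $c_2>0$ and a deterministic subspace $V$ with $\dim V\le64k$ such that
$$\mathbb P\big(|F(x)-b|<c_2\,s\,d_V(x)\big)\le\tfrac12\qquad\text{for all }x\in\mathcal X,\ b\in\mathbb R.$$

*Proof.* Let $R:=2^{36}$. Let $\mathcal T$ be the set of those $x$ for which there are $b,b'\in\mathbb R$ with
$$\mathbb P\big(|\langle u,G(x)\rangle-b't-b|<s\big)>\tfrac12.\tag{3}$$

*Step 1. There are no $32k$ points of $\mathcal T$ that each lie at distance at least $R$ from the span of the others.*

Suppose $x_1,\dots,x_{32k}$ are such points. Let $E_j$ be the corresponding events in (3), with parameters $b_j,b_j'$. The expected number of these events that occur exceeds $16k$. Hence, with probability at least $1/3$, at least $8k$ of them occur.

Fix $J\subseteq[32k]$ with $|J|=8k$, and let $\Gamma$ be the Gram matrix of $(x_j)_{j\in J}$. The entry $(\Gamma^{-1})_{jj}$ is the inverse squared distance of $x_j$ from the span of the other points indexed by $J$. Thus $\operatorname{tr}\Gamma^{-1}\le8k/R^2$, and at least $4k$ eigenvalues of $\Gamma$ are at least $R^2/2$. Since $4k-2\ge2k$, there is a $2k$-dimensional space of vectors $\lambda\in\mathbb R^J$ satisfying
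$$\Big\|\sum_j\lambda_jx_j\Big\|\ge\frac{R\|\lambda\|_2}{\sqrt2},\qquad\sum_j\lambda_jb_j=\sum_j\lambda_jb_j'=0.$$
Let $H_J$ be the deterministic $2k$-dimensional space of the corresponding vectors $z=\sum_j\lambda_jx_j$.

If $E_j$ occurs for all $j\in J$, then $s>0$, and for every $z\in H_J$,
$$|\langle\hat u,G(z)\rangle|\le\|\lambda\|_1\le\sqrt{8k}\,\|\lambda\|_2\le\frac{4\sqrt k}R\|z\|.$$
The $k\times2k$ Gaussian matrix representing $G$ on $H_J$ then has least singular value at most $4\sqrt k/R$. By (B3), this has probability at most $(16/R)^{k+1}$. A union bound over $J$ gives $1/3\le2^{32k}(16/R)^{k+1}=2^{-32}$, a contradiction.

*Step 2. Every finite $\mathcal T_0\subseteq\mathcal T$ lies within distance $R$ of a subspace of dimension less than $32k$.*

We may assume that $\mathcal T_0$ spans at least $32k$ dimensions. Choose $32k$ of its points that span a parallelepiped of maximal volume. By Step 1, one of them, say $x_j$, lies within distance $R$ of the span $V_0$ of the others. Replacing $x_j$ by any $x\in\mathcal T_0$ cannot increase the volume, so $d_{V_0}(x)\le d_{V_0}(x_j)\le R$.

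*Step 3. One subspace serves for all of $\mathcal T$.*

The operators $\Xi$ with $0\preceq\Xi\preceq\mathrm{Id}$ and $\operatorname{tr}\Xi\le32k$ form a compact set in the weak operator topology. Each $x\in\mathcal T$ imposes the closed condition $\langle(\mathrm{Id}-\Xi)x,x\rangle\le R^2$. By Step 2, any finitely many of these conditions are met by an orthogonal projection in this set. Hence some $\Xi$ meets all of them.

Let $V$ be spanned by the eigenvectors of $\Xi$ with eigenvalue greater than $1/2$. Then $\dim V\le64k$, and
$$d_V(x)^2\le2\langle(\mathrm{Id}-\Xi)x,x\rangle\le2R^2\qquad(x\in\mathcal T).$$
Put $c_2:=1/(2R)$. If the lemma failed at $(x,b)$, then $d_V(x)>0$ and $x/(c_2d_V(x))\in\mathcal T$. This point lies at distance $2R$ from $V$, which is impossible. ∎

### 5.2 Proof of Theorem 1(a)

Let $L:=\lceil8\log_+(1/\epsilon)\rceil$ and $r:=\max\{64,(16C_1/c_2)^2\}\,k$. Take $V$ from Lemma 8, and take $L$ independent pairs $(F_i,F_i')$ coupled as in Lemma 7. By Markov's inequality, the event
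$$\Omega:=\Big\{\sum_{i\in[L]}\|W_i+W_i'\|\le2C_1L\sqrt k\Big\}$$
has probability at least $1/2$.

If one of the scales $s_i,s_i'$ vanishes, let $\bar F$ be the first corresponding score, which is constant. Otherwise put
$$\bar F:=\frac1S\sum_{i\in[L]}\Big(\frac{F_i}{s_i}+\frac{F_i'}{s_i'}\Big),\qquad S:=\sum_{i\in[L]}\Big(\frac1{s_i}+\frac1{s_i'}\Big).$$
We interpret $\bar F$ as the affine function with slope $\bar w=S^{-1}\sum_i(W_i+W_i')\in\mathcal X$. The displayed formula then holds almost surely at each $x$.

Fix a value $(x,I)$ and consider two conditions:

1. All $2L$ numbers $F_i(x),F_i'(x)$ lie in $I$.
2. For each finite endpoint $b$ of $I$, at least $L/4$ indices $i$ satisfy $|F_i(x)-b|\ge c_2s_id_V(x)$.

By Lemma 8 and Hoeffding's inequality, the second condition fails with probability at most $2e^{-L/8}$.

We claim that on $\Omega$ the two conditions imply
$$\big[\bar F(x)\pm\|\bar w\|d_V(x)/\sqrt r\big]\subseteq I.$$
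Since $I$ is convex, $\bar F(x)\in I$. This proves the claim if a scale vanishes or $d_V(x)=0$. Otherwise, let $b$ be a finite endpoint of $I$. All $2L$ numbers lie on the same side of $b$, so
$$|\bar F(x)-b|\ge\frac1S\sum_i\frac{|F_i(x)-b|}{s_i}\ge\frac{c_2L\,d_V(x)}{4S}.$$
On the other hand,
$$\frac{\|\bar w\|d_V(x)}{\sqrt r}\le\frac{2C_1L\sqrt k\,d_V(x)}{S\sqrt r}\le\frac{c_2L\,d_V(x)}{8S}.$$
The interval therefore contains a point of $I$ and no endpoint of $I$, which proves the claim.

Integrating over $(x,I)$ and using (1) and (2), we obtain
$$\tfrac12\chi(r)\le\mathbb E\big[\mathbf 1_\Omega\,\mathcal E_{V,r}(\bar F)\big]\le2L\epsilon+2e^{-L/8}\le20\,\epsilon\log_+(1/\epsilon).\qquad∎$$

### 5.3 Proof of Theorem 1(b)

We first make the predictor depend only on the restriction of $G$ to a small subspace, using sample compression in the sense of Littlestone and Warmuth (1986). We then enlarge the subspace by a density increment argument, of the kind used in additive combinatorics. We begin with a standard consequence of Helly's theorem.

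**Lemma 9.** Let $\mathcal K_1,\dots,\mathcal K_N\subseteq\mathbb R^p$ be closed convex sets with non-empty intersection, and let $z$ be the point of least norm in that intersection. Then $z$ is also the point of least norm in $\bigcap_{j\in J}\mathcal K_j$ for some $J$ with $|J|\le p$.

*Proof.* If $z=0$, take $J=\emptyset$. Otherwise the open ball of radius $\|z\|$ about the origin misses $\bigcap_j\mathcal K_j$. By Helly's theorem, some subfamily of at most $p+1$ of these $N+1$ sets has empty intersection. The ball must belong to that subfamily, and we let $J$ index its other members. ∎

Put $h:=k\log_+(1/\epsilon)$, and let $g$ be a Gaussian projection onto $\mathbb R$. For constants $s_0\ge0$ and $t_0$, a subspace $V$ and a vector $w\in V$, define
$$F^g_{V,w}(x):=s_0\{\langle w,x\rangle+g(x-\Pi_Vx)\}-t_0,\qquad p(V,w):=\mathbb P\big(\mathcal E(F^g_{V,w})\le8\epsilon\big).$$

**Lemma 10.** There are a universal constant $C_3$ and choices of $s_0,t_0,V_0,w_0$ such that $\dim V_0\le k+1$, $\|w_0\|^2\le C_3h$ and $p(V_0,w_0)\ge e^{-C_3h}$.

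*Proof.* Let $I^\delta\subseteq I$ be the closed interval obtained by moving inwards by $\delta$ each finite endpoint that does not belong to $I$. As $\delta\downarrow0$ we have $I^\delta\uparrow I$. We may therefore fix $\delta>0$ so that (2) holds with $I^\delta$ in place of $I$.

Draw $N:=\lceil40h/\epsilon\rceil$ independent copies $(X_j,I_j)$, independently of $G$. Each imposes the closed convex constraint
$$\langle u,G(X_j)\rangle-t\in I_j^\delta$$
on $(u,t)\in\mathbb R^{k+1}$. For $|J|\le k+1$, let $(u_J,t_J)$ be the solution of least norm to the constraints indexed by $J$, or zero if there is none. Let $F_J$ be the corresponding score. The number $M$ of these sets $J$ satisfies $M\le(eN/(k+1))^{k+1}\le e^{15h}$.

With probability at least $1/2$, the score $F$ violates at most $2\epsilon N$ constraints. On that event, Lemma 9 applied to the satisfied constraints shows that some $F_J$ also violates at most $2\epsilon N$.

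Now fix $J$, and condition on $G$ and $(X_j,I_j)_{j\in J}$. If $\mathcal E(F_J)>8\epsilon$, the number of violations outside $J$ is binomial with mean at least $4\epsilon N$. By Chernoff's bound, it is at most $2\epsilon N$ with probability at most $e^{-\epsilon N/2}\le e^{-20h}$. Since $Me^{-20h}\le1/4$, with probability at least $1/4$ some $F_J$ has excess risk at most $8\epsilon$. Hence there is a fixed $J$ with
$$\mathbb P\big(\mathcal E(F_J)\le8\epsilon\big)\ge\frac1{4M}.$$

Fix values of $(X_j,I_j)_{j\in J}$ for which this inequality holds over $G$ alone. Let $V_0$ be the span of these $X_j$, and let $B$ be the restriction of $G$ to $V_0$. Then $(u_J,t_J)$ is a function of $B$. By (B3),
$$\|B\|\le2\sqrt{k+1}+\sqrt{2\log(8M)}$$
except with probability at most $1/(8M)$. So we can fix a value of $B$ obeying this bound for which $\mathbb P(\mathcal E(F_J)\le8\epsilon\mid B)\ge1/(8M)$.

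Write $u_J=s_0v$ with $\|v\|=1$, and put $t_0:=t_J$ and $w_0:=B^\top v\in V_0$. The restriction of $G$ to $V_0^\perp$ is independent of $B$. Hence the conditional law of $F_J$ is that of $F^g_{V_0,w_0}$, and the lemma follows. ∎

*Proof of Theorem 1(b).* Keep $s_0,t_0$ from Lemma 10. For finite-dimensional $V$ and $w\in V$, define
$$\Theta(V,w):=p(V,w)\exp\{-(\dim V+\|w\|^2)/100\}.$$
Choose $(V,w)$ with $\Theta(V,w)\ge e^{-1/100}\sup\Theta$. Comparing with $(V_0,w_0)$ and using $p\le1$, we find that $\dim V+\|w\|^2\le C_4h$ for a universal constant $C_4\ge1$.

Write $F^g:=F^g_{V,w}$ and $\Omega:=\{\mathcal E(F^g)\le8\epsilon\}$, so that $\mathbb P(\Omega)=p(V,w)>0$. For a unit vector $v\perp V$ and $y\in\mathbb R$, our choice of $(V,w)$ gives
$$\mathbb P(\Omega\mid g(v)=y)=p(V+\mathbb Rv,\,w+yv)\le e^{(2+y^2)/100}\,\mathbb P(\Omega).$$
By Bayes' rule,
$$\mathbb P\big(g(v)<\tfrac14\mid\Omega\big)\le\int_{-\infty}^{1/4}e^{(2+y^2)/100}\,d\Phi(y)\le\frac{e^{0.02}}{\sqrt{0.98}}\,\Phi(\tfrac14)<\frac23.$$
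The same holds for $-v$. Conditionally on $\Omega$, each of the events $\{g(v)\ge\frac14\}$ and $\{g(v)\le-\frac14\}$ thus has probability at least $1/3$.

Let $\bar F:=s_0\langle w,\cdot\rangle-t_0$. Fix $(x,I)$ and suppose that $[\bar F(x)\pm s_0d_V(x)/4]$ contains a point $b\notin I$. Since $I$ is an interval, it misses one of the rays $(-\infty,b]$ and $[b,\infty)$. If $x\notin V$, then $F^g(x)=\bar F(x)+s_0d_V(x)g(v)$ for a unit vector $v\perp V$, so
$$\mathbb P(F^g(x)\notin I\mid\Omega)\ge1/3.$$
If $x\in V$ this is trivial, since $F^g(x)=\bar F(x)=b$.

Take $r:=16C_4h$, so that $\dim V\le r$ and $\|w\|/\sqrt r\le1/4$. Integrating over $(x,I)$ gives
$$\chi(r)\le\mathcal E_{V,r}(\bar F)\le3\,\mathbb E[\mathcal E(F^g)\mid\Omega]\le24\epsilon.\qquad∎$$

## 6 Proofs of the direct theorem and its sharpness

### 6.1 Proof of Theorem 2

A general Johnson–Lindenstrauss map need not act independently on $V$ and $V^\perp$, so we construct the compressed predictor by duality. We use the net argument of Baraniuk et al. (2008), Maurey's sampling method as applied to sparse recovery by Lecué and Mendelson (2017), and the leave-one-out argument of Calafiore and Campi (2005).

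Both assertions are trivial when $r>ck$. Assume $r\le ck$, in which case the second follows from the first. Write $F=\langle w,\cdot\rangle-t$, and put $q:=49r$ and $N:=\lceil q\,e^{c_0k/(2q)}\rceil$. Draw $N$ independent copies $(X_j,I_j)$, independently of $A$, and let
$$\mathcal K_j:=\big\{u\in\mathbb R^k:\ |\langle u,A(X_j)\rangle-\langle w,X_j\rangle|\le\|w\|d_V(X_j)/\sqrt r\big\}.$$

*Step 1. The sets $\mathcal K_j$ have a common point with probability at least $1-2e^{-c_0k/4}$.*

Condition on the sample. By Assumption 2, we may treat $A$ as a linear map on the finite-dimensional space $H:=V+\operatorname{span}(X_1,\dots,X_N)$. Put $y_j:=(X_j-\Pi_VX_j)/d_V(X_j)$, with $y_j:=0$ if $X_j\in V$.

Consider the subspaces spanned by $V$ and $q$ of the $y_j$. There are at most $\binom Nq\le(2e)^qe^{c_0k/2}$ of them. Each has dimension at most $50ck$, so its unit sphere has a $\frac15$-net of size at most $11^{50ck}$. Except with probability
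$$2(22e)^{50ck}e^{-c_0k/2}\le2e^{-c_0k/4},$$
every net point $z$ satisfies $\|Az\|\in[\frac23,\frac43]$. On this event, every vector $z$ in any of these subspaces satisfies
$$\tfrac13\|z\|\le\|Az\|\le\tfrac53\|z\|.\tag{4}$$

Define a seminorm on $H$ by
$$|z|_*:=\min\Big\{\|\lambda\|_1:\ z-\sum_j\lambda_jy_j\in V\Big\}.$$
We claim that (4) implies $\|z\|\le|z|_*/\sqrt r$ for all $z\in\ker A$.

Take $\lambda$ attaining the minimum. If $\lambda=0$ then $z\in V$, and so $z=0$ by (4). Otherwise let $\bar Z$ be the mean of $q$ independent vectors, each equal to $\|\lambda\|_1\operatorname{sgn}(\lambda_j)y_j$ with probability $|\lambda_j|/\|\lambda\|_1$. Put $D:=\bar Z-\sum_j\lambda_jy_j$. Computing variances gives
$$\mathbb E\|D\|\le|z|_*/\sqrt q,\qquad\mathbb E\|AD\|\le2|z|_*/\sqrt q.$$
The vector $z+D$ lies in one of the subspaces covered by (4), and $Az=0$. Therefore
$$\|z\|\le\|z+D\|+\|D\|\le3\|AD\|+\|D\|.$$
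Taking expectations gives $\|z\|\le7|z|_*/\sqrt q=|z|_*/\sqrt r$, as claimed.

By the Hahn–Banach theorem, the restriction of $\langle w,\cdot\rangle$ to $\ker A$ extends to a linear functional $f$ on $H$ with $|f(z)|\le\|w\|\,|z|_*/\sqrt r$. The functional $\langle w,\cdot\rangle-f$ vanishes on $\ker A$, so it equals $\langle u,A(\cdot)\rangle$ for some $u$. Since $|X_j|_*\le d_V(X_j)$, this $u$ belongs to every $\mathcal K_j$.

*Step 2. From the sample to the distribution.*

Let $u^{(j)}$ be the point of least norm in $\bigcap_{i\ne j}\mathcal K_i$, or zero if this set is empty. When all $N$ sets have a common point, Lemma 9 shows that $u^{(j)}\in\mathcal K_j$ for all but at most $k$ indices $j$. By exchangeability,
$$\mathbb P\big(u^{(N)}\notin\mathcal K_N\big)\le\frac kN+2e^{-c_0k/4}\le\frac4{c_0}e^{-c_0k/(4q)}+2e^{-c_0k/4}\le\frac6{c_0}e^{-ck/r}.$$
The pair $(A,u^{(N)})$ is independent of $(X_N,I_N)$. Hence (1) gives
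$$\psi^\nu(k)\le\mathbb P\big(\langle u^{(N)},A(X_N)\rangle-t\notin I_N\big)\le\mathcal E_{V,r}(F)+\frac6{c_0}e^{-ck/r}.\qquad∎$$

### 6.2 Proof of Proposition 4

In both constructions $Y$ is a uniform sign and $J$ is an independent uniform index.

(i) Let $X=Ye_J\in\mathbb R^k$ with $J\in[k]$. Since $G$ is almost surely invertible, $\psi^G(k)=0$.

Let $r=k/8$, $\dim V\le r$ and $F=\langle w,\cdot\rangle-t$. Constant scores have excess risk $1/2$, so assume $\|w\|=1$. Since $\sum_j\|\Pi_Ve_j\|^2\le r$, at most $2r$ indices satisfy $d_V(e_j)^2\le1/2$. At most $2r$ indices satisfy $w_j^2\ge1/(2r)$. This leaves at least $k/2$ indices for which both intervals $[F(\pm e_j)\pm d_V(e_j)/\sqrt r]$ contain $-t$. For each such index, one of the points $\pm e_j$ counts as an error. Hence $\mathcal E_{V,r}(F)\ge1/4$.

(ii) Let $X=Y(\xi e_0+e_J)\in\mathbb R^{N+1}$, with $J\in[N]$ and $\xi=2/\sqrt r$. Taking $F=\langle e_0,\cdot\rangle$ and $V=\mathbb Re_0$ shows that $\chi(r)=0$.

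Whenever $\langle u,\xi G_0+G_j\rangle\le0$, the compressed classifier errs on one of the points $\pm(\xi e_0+e_j)$, whatever its offset. By the uniform law of large numbers for half-spaces in $\mathbb R^k$, the minimum over $u$ of the proportion of such $j$ converges almost surely to $\Phi(-\xi\|G_0\|)$. Fatou's lemma and Jensen's inequality give
$$\liminf_{N\to\infty}\psi^G(k)\ge\tfrac12\,\mathbb E\,\Phi(-\xi\|G_0\|)\ge\tfrac12\Phi(-\xi\sqrt k).$$
It remains to take $N$ sufficiently large. ∎

## 7 Conclusions

Margin and spectral decay are two instances of one property, a margin measured relative to the distance from a subspace. Up to logarithms, this is the only property that lets linear prediction survive a Gaussian projection, and it is enough for every linear Johnson–Lindenstrauss map.

Two questions remain open. We do not know whether the logarithm in Theorem 1 can be removed altogether, giving $\chi(Ck)\le C\psi^G(k)$. Also, our converse describes the compressibility function, and hence the individual members of an ensemble. It does not describe the distributions on which a vote succeeds although its members are inaccurate.

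## Appendix A. Verifying the assumptions

In Example 1 we have $\ell_x(v)=|2\eta(x)-1|\,\mathbf 1\{\operatorname{sgn}v\ne\phi^*(x)\}$, so each sublevel set is a half-line or all of $\mathbb R$. In Example 2 the conditional risk is convex on $\mathcal V$. Its sublevel sets are intervals, and so are their preimages under the monotone map $\pi$.

We take $(x,v)\mapsto\ell_x(v)$ and all random maps to be jointly Borel, with divergent series set to zero, and we complete all probability spaces. Infima of Borel functions over Euclidean parameters are universally measurable and admit universally measurable near-minimisers (Bertsekas and Shreve, 1978, Propositions 7.47 and 7.50). This covers $\psi^\nu$, the choice of $(u,t)$ in (2), and the endpoints of $I$.

By Fubini's theorem, the finite-dimensional distributions of a random score $F$ determine the moments of $\mathcal E(F)$, and hence its law. Identities that hold almost surely at each $x$ may therefore be used inside $\mathcal E$.

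## Appendix B. Standard results

**(B1) Concentration and chaining** (Boucheron et al., 2013, Chapters 5 and 13). If $f$ is $L$-Lipschitz and $Z$ is a standard Gaussian vector, then $\mathbb E\,e^{\lambda(f(Z)-\mathbb Ef(Z))}\le e^{\lambda^2L^2/2}$. If a continuous process on the unit sphere of $\mathbb R^k$ satisfies $\mathbb E\,e^{\lambda(Z_v-Z_{v'})}\le e^{\lambda^2\|v-v'\|^2/2}$ for all $\lambda,v,v'$, then $\mathbb E\sup_{v,v'}(Z_v-Z_{v'})\le C_1\sqrt k$ for a universal constant $C_1$.

**(B2) Kantorovich duality** (Villani, 2009, Chapter 5). For integrable random vectors $Z,Z'$ in $\mathbb R^d$, the minimum of $\mathbb E\|Z-Z'\|$ over couplings is attained. It equals the supremum of $\mathbb Ef(Z)-\mathbb Ef(Z')$ over $1$-Lipschitz functions $f$.

**(B3) Gaussian matrices.** For a $k\times q$ standard Gaussian matrix $B$ and $z>0$, we have $\mathbb P(\|B\|>\sqrt k+\sqrt q+z)\le e^{-z^2/2}$. If $q=2k$, then
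$$\mathbb P\Big(\min_{\|v\|=1}\|B^\top v\|\le z\Big)\le\Big(\frac{e\sqrt{2k}\,z}{k+1}\Big)^{k+1}.$$
See Halko et al. (2011, Section 10 and Appendix A). The second bound is due to Chen and Dongarra (2005). For $k=1$ it follows from $\mathbb P(\|B\|\le z)\le z^2/2$.

## References

Amelunxen, D., Lotz, M., McCoy, M. and Tropp, J. (2014). Living on the edge: phase transitions in convex programs with random data. *Information and Inference*.

Arriaga, R. and Vempala, S. (2006). An algorithmic theory of learning: robust concepts and random projection. *Machine Learning*.

Balcan, M.-F., Blum, A. and Vempala, S. (2006). Kernels as features: on kernels, margins, and low-dimensional mappings. *Machine Learning*.

Bandeira, A., Mixon, D. and Recht, B. (2017). Compressive classification and the rare eclipse problem. In *Compressed Sensing and its Applications*. arXiv:1404.3203.

Baraniuk, R., Davenport, M., DeVore, R. and Wakin, M. (2008). A simple proof of the restricted isometry property for random matrices. *Constructive Approximation*.

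Bertsekas, D. and Shreve, S. (1978). *Stochastic Optimal Control: The Discrete-Time Case*. Academic Press.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Calafiore, G. and Campi, M. (2005). Uncertain convex programs: randomized solutions and confidence levels. *Mathematical Programming*.

Chen, Z. and Dongarra, J. (2005). Condition numbers of Gaussian random matrices. *SIAM Journal on Matrix Analysis and Applications*.

Dereziński, M., Liang, F., Liao, Z. and Mahoney, M. (2020). Precise expressions for random projections: low-rank approximation and randomized Newton. *NeurIPS*.

Gordon, Y. (1988). On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. In *Geometric Aspects of Functional Analysis*.

Halko, N., Martinsson, P.-G. and Tropp, J. (2011). Finding structure with randomness. *SIAM Review*.

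Kabán, A. and Durrant, R. (2020). Structure from randomness in halfspace learning with the zero-one loss. *Journal of Artificial Intelligence Research*.

Kabán, A. and Reeve, H. (2024). Structure discovery in PAC-learning by random projections. *Machine Learning*.

Lecué, G. and Mendelson, S. (2017). Sparse recovery under weak moment assumptions. *Journal of the European Mathematical Society*.

Littlestone, N. and Warmuth, M. (1986). Relating data compression and learnability. Technical report.

Montanari, A. and Zhou, K. (2022). Overparametrized linear dimensionality reductions: from projection pursuit to two-layer neural networks. arXiv:2206.06526.

Oymak, S. and Tropp, J. (2018). Universality laws for randomized dimension reduction, with applications. *Information and Inference*.

[RK] Reeve, H. and Kabán, A. (2021). Statistical optimality conditions for compressive ensembles. arXiv:2106.01092.

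Sabato, S., Srebro, N. and Tishby, N. (2013). Distribution-dependent sample complexity of large margin learning. *Journal of Machine Learning Research*.

Schechtman, G. (1989). A remark concerning the dependence on $\epsilon$ in Dvoretzky's theorem. In *Geometric Aspects of Functional Analysis*.

Shi, Q., Shen, C., Hill, R. and van den Hengel, A. (2012). Is margin preserved after random projection? *ICML*.

Thanei, G.-A., Heinze, C. and Meinshausen, N. (2017). Random projections for large-scale regression. arXiv:1701.05325.

Villani, C. (2009). *Optimal Transport: Old and New*. Springer.
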